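# Sampled Dual Centroid Algorithm with Communication Nearly Linear in the Horizon for Distributed Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much communication distributed model predictive control (DMPC) needs when $M$ linear subsystems share $\rho$ global constraints over a horizon $N$. We propose a randomized sampled dual centroid (SDC) algorithm for fixed, strongly connected digraphs with reliable links and arbitrary finite delays. To solve one feasible DMPC problem to given tolerances, each link carries in expectation $O(N\rho\chi)$ integers of $O(\chi)$ bits and $O(N\rho\chi)$ descriptions of single subsystems (model and current state). Here $\chi$ is logarithmic in the problem size, the data bounds and the inverse tolerances. Neither dual strong convexity nor a Slater point is assumed. A distributed termination criterion certifies every output, which gives recursive feasibility and, for a sufficiently small cost tolerance, closed-loop stability. Conversely, for $N\ge6$, some link of a directed ring must carry $\Omega(\min\{M,N\rho\})$ bits in the worst case merely to find one safe first input. For polynomially bounded data and inverse tolerances, and descriptions of logarithmic length, these results determine the worst-case communication per link within a factor $O(\log^2(MN\rho))$. Local computation is not counted, and latency is not optimized.

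**Index Terms:** Distributed model predictive control, global constraints, communication complexity, center-of-gravity method, distributed termination criterion.

## I. Introduction

Model predictive control solves a constrained optimal control problem at every sampling instant [1]. When many subsystems draw on a common resource, their problems are tied together by global constraints. The subsystems must then communicate before any of them can act.

Iterative DMPC handles such constraints through a dual variable of dimension $d=N\rho$. Methods based on the alternating direction method of multipliers [2], accelerated dual gradients [3] and push-sum [4] have sublinear convergence guarantees. Wang, Ren and Zheng [5] sought a linear rate on delayed digraphs, together with a distributed termination criterion. Their analysis uses strong convexity of the local dual functions. With bounded local constraint sets, however, these functions have bounded gradients and cannot be strongly convex on the whole orthant.

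Each iteration of these methods transmits vectors of length $d$. Even under strong convexity, the optimal number of first-order rounds grows with the square roots of condition numbers [6], [7]. Quantization [8] shortens the entries but keeps the vectors. Cutting-plane protocols remove the polynomial dependence on conditioning, but they use about $d$ gradients, and hence about $d^2$ numbers, per digit of accuracy [9]. For linear programs, interior-point protocols reduce the leading cost per machine to order $d^{3/2}$ [10]. One can also distribute all local data, at a cost proportional to $M$.

DMPC has a feature that gradient protocols do not use. A gradient is a whole predicted trajectory, whereas the subsystem that generates it is specified by a few small matrices and its state. Short descriptions have been exploited when the parties hold *constraints*, because one violated constraint is a valid cut [11]–[13]. The dual of DMPC is a *sum*, and one summand gives no valid cut. Sums of norms can be replaced by nearly $d$ terms, but with a polynomial dependence on the inverse accuracy [14]. We know of no protocol for general convex sums whose communication is nearly linear in $d$ and polylogarithmic in both $M$ and the inverse accuracy.

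This paper gives such a protocol for summands with short descriptions. It makes three contributions.

(1) We develop the SDC algorithm for arbitrary sums of Lipschitz convex functions on a box. In $K$ epochs it transmits $K$ aggregated vectors and, in expectation, $O(dK)$ summands. Its expected error decays as $K2^{-K}$, whatever the conditioning or the network (Theorem 1).

(2) We give a termination criterion that never accepts an inadmissible solution. For subsystems of fixed size, one DMPC problem then costs as many transmitted numbers as logarithmically many dual iterations (Theorem 2). The closed-loop guarantees are retained (Theorem 3).

(3) We prove that the dependence on $N\rho$ cannot be improved, apart from logarithms, on a directed ring with $M\ge N\rho$. This holds even if all models are public and only one subsystem's first input is required (Theorem 4).

The algorithm draws on the center-of-gravity method [15], exponential weights on a convex set [16] and variance reduction by reference gradients [17]. The new ingredient is a one-sided penalty that turns the noise of a sampled cut into a contraction of the search density.

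Section II formulates the problem, and Section III presents the algorithm. Section IV treats convergence and termination. Section V treats the closed loop, Section VI gives the lower bound, and Section VII concludes. The main proofs are in the appendices.

**Notation:** The relations $\preceq$, $\prec$ and the positive part $[\cdot]_+$ act entrywise. We write $\|x\|_P=\sqrt{x^\top Px}$, and $\mathbf 1$ is a vector of ones. The symbol $\mathsf E_\nu$ denotes integration against a density $\nu$, while $\mathbb E$ denotes expectation over the random choices of an algorithm. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## II. Problem Formulation

### A. System and Constraints

We use the setting of [2], [5]. Subsystem $i\in\mathcal V=\{1,\dots,M\}$ obeys

$$x^i(t+1)=A^ix^i(t)+B^iu^i(t),\qquad x^i(t)\in\mathcal X^i,\quad u^i(t)\in\mathcal U^i, \tag{1}$$

where $\mathcal X^i\subset\mathbb R^{n_i}$ and $\mathcal U^i\subset\mathbb R^{m_i}$ are bounded polytopes with the origin in their interiors. The global constraint is

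$$\sum_{i=1}^M\big(\mathcal C^ix^i(t)+\mathcal D^iu^i(t)\big)\preceq\mathbf 1_\rho. \tag{2}$$

**Assumption 1.** Each pair $(A^i,B^i)$ is stabilizable, and subsystem $i$ measures $x^i(t)$.

### B. Network Topology

**Assumption 2.** The communication digraph is fixed and strongly connected. Every message arrives after a finite delay. A spanning in-tree and a spanning out-tree with a common root are chosen offline.

No delay bound is needed.

### C. Optimization Problem

For an input sequence $\boldsymbol u^i=(u^i_0,\dots,u^i_{N-1})$ and predicted states starting at $x^i_0=x^i$, let

$$J^i(\boldsymbol u^i)=\sum_{\ell=0}^{N-1}\big(\|x^i_\ell\|_{Q^i}^2+\|u^i_\ell\|_{R^i}^2\big)+\|x^i_N\|_{P^i}^2. \tag{3}$$

Here $Q^i,R^i>0$, and $P^i$ and $K^i$ are the associated Riccati solution and linear quadratic regulator (LQR) gain. Fix $0<\epsilon<1/(M(N+1))$. The terminal set $\mathcal X^i_f\subseteq\mathcal X^i$ is a polytope with the origin in its interior such that, for all $x\in\mathcal X^i_f$,

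$$K^ix\in\mathcal U^i,\quad (A^i+B^iK^i)x\in\mathcal X^i_f,\quad(\mathcal C^i+\mathcal D^iK^i)x\preceq\Big(\frac1M-(N+1)\epsilon\Big)\mathbf 1. \tag{4}$$

Let $\mathcal U^i_T(x^i)$ be the set of sequences that satisfy (1) and $x^i_N\in\mathcal X^i_f$. Put $d=N\rho$. For $\ell=0,\dots,N-1$, stack the vectors $\mathcal C^ix^i_\ell+\mathcal D^iu^i_\ell$ into $g^i(\boldsymbol u^i)\in\mathbb R^d$, and the vectors $(1-M(\ell+1)\epsilon)\mathbf 1_\rho$ into $b$. The DMPC problem is

$$\mathcal P(x):\quad J_\star(x)=\min\Big\{\sum_iJ^i(\boldsymbol u^i):\ \boldsymbol u^i\in\mathcal U^i_T(x^i),\ \sum_ig^i(\boldsymbol u^i)\preceq b\Big\}. \tag{5}$$

Fix $0<\epsilon_g\le1$. We call sequences $\boldsymbol u^i\in\mathcal U^i_T(x^i)$ an *admissible solution* if they meet the termination requirements of [5]:

$$\sum_ig^i(\boldsymbol u^i)-b\prec\epsilon M\mathbf 1,\qquad\sum_iJ^i(\boldsymbol u^i)\le J_\star(x)+\epsilon_g. \tag{6}$$

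### D. Dual Problem

Define

$$f^i(\lambda)=\max_{\boldsymbol u^i\in\mathcal U^i_T(x^i)}\big\{-J^i(\boldsymbol u^i)-\lambda^\top(g^i(\boldsymbol u^i)-b/M)\big\},\qquad F=\sum_if^i. \tag{7}$$

Since $J^i$ is strongly convex, the maximizer $\boldsymbol u^i(\lambda)$ is unique. The function $f^i$ is convex on $\mathbb R^d$, with Lipschitz gradient $\nabla f^i(\lambda)=b/M-g^i(\boldsymbol u^i(\lambda))$. For $\lambda\succeq0$, weak duality gives

$$\sum_iJ^i(\boldsymbol u^i(\lambda))-\lambda^\top\nabla F(\lambda)=-F(\lambda)\le J_\star(x). \tag{8}$$

A *description* of subsystem $i$ is a message from which the others can reconstruct its local problem (7). Its matrices, polytopes and current state suffice. If the models were shared offline, its index and state suffice. Whenever we count bits, we assume that a description is a string of at most $\omega$ bits.

**Assumption 3.** Subsystems may disclose their descriptions. All of them know $M,N,\rho,\epsilon,\epsilon_g$ and numbers $\bar J,G,L\ge1$ such that, for all $i$, the gradient $\nabla f^i$ is $L$-Lipschitz and

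$$J^i\le\bar J,\qquad\|g^i-b/M\|_\infty\le G\qquad\text{on }\mathcal U^i_T(x^i).$$

These bounds can be fixed offline, uniformly in the state. They may be very crude, because they enter the communication bound only through

$$\chi=\log_2\frac{Md\bar JGL}{\epsilon\,\epsilon_g}. \tag{9}$$

We minimize $F$ over the box $\mathcal K=[0,\Lambda]^d$ with $\Lambda=2\bar J/\epsilon$, and denote a minimizer by $\lambda^\circ$. The box need not contain a multiplier of $\mathcal P(x)$.

## III. SDC Algorithm

### A. SDC Algorithm Design

Put $\Gamma=dG\Lambda$ and let $T^i_z(\lambda)=f^i(z)+\nabla f^i(z)^\top(\lambda-z)$ be the tangent at $z$. Since $\|\nabla f^i\|_\infty\le G$,

$$0\le f^i(\lambda)-T^i_z(\lambda)\le2\Gamma\qquad(z,\lambda\in\mathcal K). \tag{10}$$

We use the following form of Borell's lemma [18, Thm. 2.4.6]. There is an absolute constant $c_0\ge1$ such that, for every log-concave probability density $\nu$, every affine function $h$ and every $q\ge1$,

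$$(\mathsf E_\nu|h|^q)^{1/q}\le c_0\,q\,\mathsf E_\nu|h|. \tag{11}$$

This is the cited theorem applied to the law of $h$, which is log-concave on $\mathbb R$. Set

$$c=\frac1{32c_0},\qquad\eta=\frac{c^4}{480}.$$

All subsystems maintain the same log-concave density $\nu$ on $\mathcal K$. Let $z_\nu$ and $W_\nu$ be its mean and covariance. A *summary* of $\nu$ is a pair $(z,W)$ with $z\in\mathcal K$ and

$$\|z-z_\nu\|_{W_\nu^{-1}}\le c^2/32,\qquad W_\nu\le W\le4W_\nu. \tag{12}$$

All subsystems use the same rule to select a summary, for example the exact moments. For an affine function $h$, write

$$\langle h\rangle=|h(z)|+\|\nabla h\|_W.$$

---

**Algorithm 1: The SDC algorithm with $K$ epochs**

**Initialize:** Let $\nu$ be uniform on $\mathcal K$. Subsystem $i$ sets $\bar a^i_0=T^i_0$.

**For** $k=1,\dots,K$, with $\delta_k=2^{-k}\Gamma$ and $\beta_k=1/(M\delta_k)$:

1. Subsystem $i$ obtains the affine function $a^i$ from $\bar a^i_{k-1}$ by keeping its value at $0$ and rounding each entry of its gradient down to a multiple of $2^{-k}G$. The sum $v=\sum_i\nabla a^i$ is computed and broadcast.

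2. Repeat the following step until the step-sizes $\theta$ of this epoch add up to $\beta_k$.

   (a) With $(z,W)$ the summary of $\nu$, subsystem $i$ solves (7) at $z$ and forms
   $$h^i=T^i_z-a^i,\qquad s^i=\delta_k\big(1+\lfloor\langle h^i\rangle/\delta_k\rfloor\big). \tag{13}$$

   (b) The network computes $S=\sum_is^i$ and draws one subsystem $j$ with probability $s^j/S$. It broadcasts $S$ and the description of $j$.

   (c) Let $\theta$ be the smaller of $\eta/(S+\|v\|_W)$ and the unused part of $\beta_k$. Every subsystem forms $h^0(\lambda)=v^\top(\lambda-z)-S$ and
   $$\psi=\theta\Big(h^0+\frac c8[h^0]_+\Big)+\frac{\theta S}{s^j}\Big(h^j+\frac14[h^j]_+\Big), \tag{14}$$
   and replaces $\nu$ by $\nu^+=\nu e^{-\psi}/\mathsf E_\nu e^{-\psi}$.

3. With sums taken over the steps of this epoch, set
   $$\lambda_k=\frac1{\beta_k}\sum\theta z,\qquad\bar a^i_k=\frac1{\beta_k}\sum\theta\,T^i_z. \tag{15}$$

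**Output:** $\lambda_K$.

---

The function $\psi$ is convex, so $\nu$ remains log-concave. Up to an additive constant, the affine terms in (14) form an unbiased estimate of $\theta$ times the tangent of $F$. This estimate can be very noisy, and the positive parts compensate for that. Under $\nu$ they are as large as the noise, so they contract the density. At $\lambda^\circ$ their expected cost is controlled by the error of the lower models $a^i$, and this error shrinks from epoch to epoch.

### B. Implementation over the Digraph

Sums travel up the in-tree, and broadcasts travel down the out-tree. In step 2(b), each node receives from each child a subtree weight and a candidate description. It chooses among these candidates and itself in proportion to their weights. It then forwards its choice and the total weight. By induction, the root obtains $j$ with probability $s^j/S$.

The points $z$ and the step-sizes $\theta$ are known to everyone. The description of $j$ therefore determines $T^j_z$, $a^j$ and $h^j$. In particular, *no vector of length $d$ is sent in step 2*. All actions are triggered by arriving messages, so delays do not change the iterates.

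The next lemma is the core of the analysis. Define

$$\Phi_k=F(\lambda^\circ)-\sum_i\bar a^i_k(\lambda^\circ)\ge0.$$

**Lemma 1.** In every step of epoch $k$, conditionally on the past,

$$\mathbb E\ln\frac{\nu^+(\lambda^\circ)}{\nu(\lambda^\circ)}\ge\theta\Big(F(z)-\sum_iT^i_z(\lambda^\circ)-\frac{\Phi_{k-1}}4-\frac{M\delta_k}2\Big)+\frac{c^2}{16}\,\theta\,(S+\|v\|_W). \tag{16}$$

*Proof:* See Appendix I. ∎

## IV. Convergence Analysis and Distributed Termination Criterion Design

### A. Convergence Analysis

The first theorem does not use the control structure or smoothness.

**Theorem 1.** Let Assumption 2 hold and let $\Lambda,G>0$. Let $f^1,\dots,f^M$ be convex functions with chosen subgradients satisfying $\|\nabla f^i\|_\infty\le G$ on $\mathcal K=[0,\Lambda]^d$. Suppose that a description determines $f^i$ and its chosen subgradients. Then the total number $\mathcal T$ of steps and the output of Algorithm 1 satisfy

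$$\mathbb E\,\mathcal T\le CdK,\qquad\mathbb E\big[F(\lambda_K)-F(\lambda^\circ)\big]\le CdK\,2^{-K}M\Gamma, \tag{17}$$

where $C$ is an absolute constant. Each link carries in expectation $O(dK)$ descriptions and $O(dK)$ integers of $K+\log_2M+O(1)$ bits.

*Proof:* See Appendix II. ∎

**Remark 1.** The classical center-of-gravity method also takes $O(d)$ steps per digit of accuracy, but it needs the full gradient of $F$ at each step. Theorem 1 shows that one summand per step and one full vector per digit are enough.

**Remark 2.** The theorem has uses outside control. Suppose that two parties share the edges of a digraph on $n$ vertices with integer capacities $c_{pq}\le U$. Take the summands $c_{pq}[\lambda_p-\lambda_q]_+$ on the unit box, with $\lambda_s=1$ and $\lambda_t=0$. Then $F(\lambda)$ is an average of the capacities of the cuts given by the level sets of $\lambda$, and its minimum is the minimum $s$–$t$ cut value. With $K=O(\log(nU))$, the error is below one with probability at least $2/3$. In that case the best of the at most $n$ level sets is a minimum cut. The expected cost is $O(n\log^2(nU))$ bits. The best earlier bound known to us is of order $n^{3/2}$, up to logarithms [19].

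### B. Distributed Termination Criterion

Let $\lambda\in\mathcal K$ be known to all subsystems. Subsystem $i$ rounds each entry of $-\nabla f^i(\lambda)$ up to a multiple of $\epsilon/4$, obtaining $\hat r^i$. It rounds $\lambda^\top\nabla f^i(\lambda)$ up to a multiple of $\epsilon_g/(2M)$, obtaining $\hat e^i$. The network sums these quantities and tests

$$\sum_i\hat r^i\prec\epsilon M\mathbf 1,\qquad\sum_i\hat e^i\le\epsilon_g. \tag{18}$$

One test costs $O(d)$ integers of $O(\chi)$ bits per link.

**Proposition 1.** Let Assumptions 1–3 hold and let $\mathcal P(x)$ be feasible.

(1) If (18) holds, then $(\boldsymbol u^i(\lambda))_{i\in\mathcal V}$ is admissible.

(2) If $F(\lambda)-F(\lambda^\circ)\le\Delta:=\epsilon_g^2/(32MLd\Lambda^2)$, then (18) holds.

*Proof:* See Appendix III. ∎

## V. The Iterative DMPC Approach

Let $K$ be the least positive integer with $CdK2^{-K}M\Gamma\le\Delta/2$. By (9), $K=O(\chi)$.

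---

**Algorithm 2: The iterative DMPC approach**

1. At time $t$, each subsystem measures its state and sets $\lambda=0$.
2. While (18) fails, run Algorithm 1 afresh with $K$ epochs and set $\lambda=\lambda_K$.
3. Subsystem $i$ applies the first input of $\boldsymbol u^i(\lambda)$. Return to step 1 at time $t+1$.

---

As in [2]–[5], step 2 is assumed to finish before the input is due.

**Theorem 2.** Let Assumptions 1–3 hold and let $\mathcal P(x)$ be feasible. Step 2 of Algorithm 2 ends with probability one, and its result is always admissible. Each link carries in expectation $O(N\rho\chi)$ descriptions and $O(N\rho\chi)$ integers of $O(\chi)$ bits. With descriptions of at most $\omega$ bits, the expected load per link is

$$O\big(N\rho\,\chi\,(\omega+\chi)\big)\ \text{bits}. \tag{19}$$

*Proof:* By Theorem 1, Markov's inequality and Proposition 1(2), each run passes the test with probability at least $1/2$. The runs are independent and identically distributed. Their expected total cost is therefore at most twice the expected cost of one run and one test. Theorem 1 bounds this cost, and the initial test adds $O(d)$ integers. Admissibility follows from Proposition 1(1). ∎

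**Theorem 3.** Let Assumptions 1–3 hold and let $\mathcal P(x(0))$ be feasible. With probability one, Algorithm 2 has the following properties.

(1) The problem $\mathcal P(x(t))$ is feasible, and (1) and (2) hold, for all $t$.

(2) Suppose that $\sum_i\|x^i\|_{Q^i}^2\le2\epsilon_g$ implies $x^i\in\mathcal X^i_f$ for all $i$. Then all states lie in their terminal sets after at most $J_\star(x(0))/\epsilon_g$ steps, and the origin is asymptotically stable.

*Proof:* See Appendix IV. ∎

**Remark 3.** Theorem 2 concerns the volume of communication, and it is of interest when $M$ is large compared with $N\rho$. The algorithm uses $O(N\rho\chi)$ successive sweeps of the trees in expectation, so it may need more rounds than a well-conditioned gradient method. It also reveals the sampled descriptions. Condition (12) asks only for constant relative accuracy, of the kind supplied by random-walk samplers [20], but we do not analyze running time.

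## VI. Communication Lower Bound

Call an input $u^1(0)$ of subsystem 1 *viable* if it can be completed to inputs of all subsystems that satisfy (1) and (2) for $t=0,\dots,N-1$. Every admissible solution supplies a viable input. So does every controller that respects the constraints.

Split the subsystems into two groups and let each group pool its data for free. An algorithm then becomes a two-party protocol. We use the standard model, in which shared randomness and unlimited computation are allowed and timing carries no information.

**Theorem 4.** Let $N\ge6$, let each group contain at least $M_0$ subsystems, and let $\min\{M_0,N\rho\}$ exceed a suitable absolute constant. There are a publicly known system of the form in Section II, with $n_i\le2$ and $m_i=1$, and a finite set of states with the following properties.

(1) The problem $\mathcal P(x)$ is feasible at each of these states, and $\omega,\chi=O(\log(MN\rho))$.

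(2) Suppose that a protocol gives subsystem 1 a viable input with probability at least $2/3$ at each of these states. Then, at one of them, it exchanges $\Omega(\min\{M_0,N\rho\})$ bits between the groups in expectation.

*Proof:* See Appendix V. ∎

**Corollary 1.** Let $N\ge6$, let $\min\{M,N\rho\}$ be sufficiently large, and fix a sufficiently large absolute constant $C_1$. Consider the feasible problems satisfying Assumptions 1–3 with $\omega,\chi\le C_1\log(MN\rho)$. The optimal worst-case expected number of bits per link for computing an admissible solution lies between

$$\Omega\big(\min\{M,N\rho\}\big)\quad\text{and}\quad O\big(\min\{M,N\rho\}\log^2(MN\rho)\big).$$

The upper bound holds on every digraph satisfying Assumption 2. The lower bound holds on the directed ring.

*Proof:* If $M\ge N\rho$, use Theorem 2. Otherwise, send every description to every subsystem, at a cost of $O(M\omega)$ bits per link, and solve (5) locally. For the lower bound, cut the ring into two nearly equal arcs. Only two links join them, and Theorem 4 applies. ∎

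**Remark 4.** Lower bounds proportional to the dimension are known for general convex functions [9], and related bounds are known for allocation problems [21]. In Theorem 4, the only private information is a state of dimension at most two in each time-invariant subsystem. The required output is a single scalar.

## VII. Conclusion

We showed that a DMPC problem with global constraints and subsystems of fixed size can be solved to given tolerances with the communication of logarithmically many dual iterations. No dual strong convexity is required. For polynomially bounded problems with descriptions of logarithmic length, the resulting load per link is optimal in the worst case within a squared logarithm. Reducing the number of rounds at the same volume, and obtaining practical constants, remain open.

## Appendix I: Proof of Lemma 1

### A. Preliminaries

**Lemma 2.** Let $(z,W)$ be a summary of a log-concave density $\nu$ on $\mathcal K$, and let $h$ be affine. Then:

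(1) $|\mathsf E_\nu h-h(z)|\le(c^2/32)\|\nabla h\|_W$;

(2) $(\mathsf E_\nu|h|^q)^{1/q}\le q\langle h\rangle/(4c)$ for all $q\ge1$;

(3) if $h(z)\ge0$, then $\mathsf E_\nu[h]_+\ge c\langle h\rangle$.

*Proof:* Let $\sigma$ be the standard deviation of $h$ under $\nu$. By (12),

$$\sigma\le\|\nabla h\|_W\le2\sigma,\qquad|\mathsf E_\nu h-h(z)|\le c^2\sigma/32.$$

This proves (1). It also gives $\mathsf E_\nu|h|\le|\mathsf E_\nu h|+\sigma\le2\langle h\rangle$, so (2) follows from (11).

Using (11) with $q=2$, we obtain

$$\langle h\rangle\le|\mathsf E_\nu h|+3\sigma\le4(\mathsf E_\nu h^2)^{1/2}\le8c_0\mathsf E_\nu|h|.$$

Thus $\mathsf E_\nu|h|\ge4c\langle h\rangle$. If $h(z)\ge0$, then

$$2\,\mathsf E_\nu[h]_+=\mathsf E_\nu|h|+\mathsf E_\nu h\ge(4c-c^2/32)\langle h\rangle\ge2c\langle h\rangle.\qquad∎$$

Each $\bar a^i_{k-1}$ is an average of tangents. Since $\lambda\succeq0$ on $\mathcal K$, the rounding in step 1 lowers it by an amount between $0$ and $d\Lambda2^{-k}G=\delta_k$. Hence, on $\mathcal K$,

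$$a^i\le f^i,\qquad[h^i]_+\le f^i-a^i,\qquad|h^i|\le3\Gamma, \tag{20}$$

where the last bound uses (10). Moreover,

$$0\le f^i(z)-a^i(z)=h^i(z)\le\langle h^i\rangle\le s^i\le\langle h^i\rangle+\delta_k. \tag{21}$$

### B. Proof of Lemma 1

Put $\xi=\theta(S+\|v\|_W)\le\eta$. Both $\theta$ and $\xi$ are determined before $j$ is drawn.

*Step 1: The normalizing constant.* We have $\langle h^0\rangle=S+\|v\|_W$ and

$$|\psi|\le2\theta|h^0|+2\theta S|h^j|/s^j.$$

Lemma 2(2) gives $(\mathsf E_\nu|\psi|^q)^{1/q}\le q\xi/c$. Since $q^q/q!\le e^q$ and $e\xi/c\le1/2$,

$$\mathsf E_\nu e^{-\psi}\le1-\mathsf E_\nu\psi+\sum_{q\ge2}(e\xi/c)^q\le1-\mathsf E_\nu\psi+15\xi^2/c^2.$$

The choice of $\eta$ gives $15\xi^2/c^2\le c^2\xi/32$. Using $\ln y\le y-1$, we obtain, for every $j$,

$$\ln\frac{\nu^+(\lambda^\circ)}{\nu(\lambda^\circ)}\ge\mathsf E_\nu\psi-\psi(\lambda^\circ)-\frac{c^2\xi}{32}. \tag{22}$$

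The average of $\psi$ over $j$ is $\theta(\mathcal A+\mathcal H)$, where

$$\mathcal A=h^0+\sum_{i=1}^Mh^i,\qquad\mathcal H=\frac c8[h^0]_++\frac14\sum_{i=1}^M[h^i]_+.$$

*Step 2: The affine part.* The function $\mathcal A$ differs from $\sum_iT^i_z$ by a constant, and $\|\nabla\mathcal A\|_W\le S+\|v\|_W$. By Lemma 2(1),

$$\theta\big(\mathsf E_\nu\mathcal A-\mathcal A(\lambda^\circ)\big)\ge\theta\Big(F(z)-\sum_iT^i_z(\lambda^\circ)\Big)-\frac{c^2\xi}{32}. \tag{23}$$

*Step 3: The penalty at the minimizer.* Write $a=\sum_ia^i$. By (20) and (21),

$$a(\lambda^\circ)\le F(\lambda^\circ)\le F(z)=a(z)+\sum_{i=1}^Mh^i(z)\le a(z)+S.$$

Thus $h^0(\lambda^\circ)\le0$. Applying (20) once more gives

$$\mathcal H(\lambda^\circ)\le\tfrac14\big(F(\lambda^\circ)-a(\lambda^\circ)\big)\le\tfrac14(\Phi_{k-1}+M\delta_k). \tag{24}$$

*Step 4: The penalty under the density.* Lemma 2(3), applied to $v^\top(\lambda-z)$, gives $\mathsf E_\nu[h^0]_+\ge c\|v\|_W-S$. Applied to $h^i$, together with (21), it gives $\mathsf E_\nu[h^i]_+\ge c(s^i-\delta_k)$. Therefore

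$$\mathsf E_\nu\mathcal H\ge\frac{c^2}8\|v\|_W+\frac c8S-\frac c4M\delta_k\ge\frac{c^2}8(S+\|v\|_W)-\frac{M\delta_k}4. \tag{25}$$

Average (22) over $j$ and insert (23)–(25). The coefficient of $\xi$ is $c^2(1/8-1/32-1/32)=c^2/16$, which proves (16). ∎

## Appendix II: Proof of Theorem 1

Appendix I uses only convexity and the subgradient bound, so Lemma 1 applies.

***Part I.*** *A deterministic bound on the final density.*

By (20) and (12), $\langle h^i\rangle\le9\Gamma$ and $\|v\|_W\le2M\Gamma$. Hence $S\le10M\Gamma$. Every step of an epoch, except possibly the last, has

$$\theta=\frac{\eta}{S+\|v\|_W}\ge\frac{\eta}{12M\Gamma}.$$

Since $\beta_k=2^k/(M\Gamma)$, epoch $k$ has at most $13\cdot2^k/\eta$ steps.

On $\mathcal K$ we have $|h^0|\le11M\Gamma$. Using $\theta\le\beta_k$, $\theta S\le\eta$ and $s^j\ge\delta_k$, we get

$$|\psi|\le22\cdot2^k+6\eta\,2^k\le23\cdot2^k.$$

The final density is $\nu_{\rm end}\propto e^{-V}$, where $V$ is the sum of all the functions $\psi$. This function is convex, and its oscillation on $\mathcal K$ is at most $D=800\cdot4^K/\eta$.

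By convexity, $V\le V(\lambda^\circ)+1$ on the set $\lambda^\circ+(\mathcal K-\lambda^\circ)/D\subseteq\mathcal K$. This set has volume $(\Lambda/D)^d$. Consequently,

$$\ln\big(\Lambda^d\nu_{\rm end}(\lambda^\circ)\big)\le1+d\ln D. \tag{26}$$

***Part II.*** *Summing the one-step inequalities.*

Initially $\Lambda^d\nu(\lambda^\circ)=1$. The number of steps and all increments are bounded, so we may sum (16) and take expectations.

By (15) and convexity, the steps of epoch $k$ satisfy

$$\sum\theta\Big(F(z)-\sum_iT^i_z(\lambda^\circ)\Big)\ge\beta_k\big(F(\lambda_k)-F(\lambda^\circ)+\Phi_k\big).$$

Also $\beta_kM\delta_k=1$, and $\theta(S+\|v\|_W)=\eta$ in at least $\mathcal T-K$ steps.

Put $\beta_0=1/(M\Gamma)$. Since $\beta_k=2\beta_{k-1}$, $\Phi_k\ge0$ and $\Phi_0\le2M\Gamma$,

$$\sum_{k=1}^K\beta_k\Big(\Phi_k-\frac{\Phi_{k-1}}4\Big)=\sum_{k=1}^K\Big(\beta_k\Phi_k-\frac{\beta_{k-1}\Phi_{k-1}}2\Big)\ge-1.$$

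Combining these facts with (26) yields

$$\sum_{k=1}^K\beta_k\,\mathbb E\big[F(\lambda_k)-F(\lambda^\circ)\big]+\frac{c^2\eta}{16}\,\mathbb E[\mathcal T-K]\le2+\frac K2+d\ln D. \tag{27}$$

The right side is $O(dK)$, and every term on the left is nonnegative. Both bounds in (17) follow.

***Part III.*** *Counting messages.*

In each step, an edge of either tree carries one description and one weight. In units of $\delta_k$, the weight is an integer of size at most $10M2^k$. In each epoch, the edge also carries $d$ entries of a sum of gradients. In units of $2^{-k}G$, these are integers of absolute value at most $M2^k$. A link belongs to at most two trees, so (17) gives the stated load. ∎

## Appendix III: Proof of Proposition 1

(1) All roundings are upward. Hence (18) implies $-\nabla F(\lambda)\prec\epsilon M\mathbf 1$ and $\lambda^\top\nabla F(\lambda)\le\epsilon_g$. The first inequality is the first requirement in (6). The second, together with (8), gives the other requirement.

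(2) Put $r=-\nabla F(\lambda^\circ)$. By optimality, $\lambda^\circ$ maximizes $r^\top\lambda$ over $\mathcal K$, so $r^\top\lambda^\circ=\Lambda\|[r]_+\|_1\ge0$. By (8) and $J^i\ge0$, this quantity is at most $J_\star(x)\le M\bar J$. Thus $r\preceq(\epsilon M/2)\mathbf 1$.

The function $F$ is convex with $ML$-Lipschitz gradient on $\mathbb R^d$. By [22, Thm. 2.1.5],

$$F(\lambda)-F(\lambda^\circ)\ge\nabla F(\lambda^\circ)^\top(\lambda-\lambda^\circ)+\frac{\|\nabla F(\lambda)-\nabla F(\lambda^\circ)\|_2^2}{2ML}.$$

Both terms on the right are nonnegative, so each is at most $\Delta$. In particular,

$$\|\nabla F(\lambda)-\nabla F(\lambda^\circ)\|_2\le\frac{\epsilon_g}{4\sqrt d\,\Lambda}\le\frac\epsilon8.$$

It follows that $-\nabla F(\lambda)\preceq(5\epsilon M/8)\mathbf 1$. Since $\|\lambda\|_2\le\sqrt d\,\Lambda$, we also have

$$\lambda^\top\nabla F(\lambda)=\lambda^\top\big(\nabla F(\lambda)-\nabla F(\lambda^\circ)\big)+\nabla F(\lambda^\circ)^\top(\lambda-\lambda^\circ)-r^\top\lambda^\circ\le\frac{\epsilon_g}4+\Delta\le\frac{\epsilon_g}2.$$

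Rounding adds at most $\epsilon M/4$ and $\epsilon_g/2$, respectively. Hence (18) holds. ∎

## Appendix IV: Proof of Theorem 3

We use the shifting argument of [2], [5].

(1) Suppose that $\mathcal P(x(t))$ is feasible. By Theorem 2 and (6), the computed sequences are locally feasible and satisfy

$$\sum_i(\mathcal C^ix^i_\ell+\mathcal D^iu^i_\ell)\prec(1-M\ell\epsilon)\mathbf 1,\qquad\ell=0,\dots,N-1.$$

The case $\ell=0$ gives (2). At time $t+1$, take $(u^i_1,\dots,u^i_{N-1},K^ix^i_N)$. This sequence is locally feasible by (4). The displayed inequalities give the first $N-1$ blocks of the global constraint in (5), and (4) gives the last block. The claim follows by induction.

(2) The same candidate and the Riccati equation give

$$J_\star(x(t+1))\le J_\star(x(t))+\epsilon_g-\sum_i\|x^i(t)\|_{Q^i}^2.$$

While some state is outside its terminal set, $J_\star$ decreases by more than $\epsilon_g$ per step. This proves the bound on the entry time.

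Suppose now that all states are in their terminal sets. The unconstrained minimizer of (3) is the LQR sequence. By (4), it is locally feasible and the resulting sequences satisfy $\sum_ig^i\preceq b$. Hence it equals $\boldsymbol u^i(0)$, and (18) holds at $\lambda=0$. The closed loop is therefore $x^i(t+1)=(A^i+B^iK^i)x^i(t)$ on an invariant neighborhood of the origin. These matrices are Schur stable, which completes the proof. ∎

## Appendix V: Proof of Theorem 4

We use Razborov's disjointness theorem [23]. Two parties hold subsets of $\{1,\dots,k\}$, each of size $\lfloor k/4\rfloor$, with at most one common element. Deciding whether the sets intersect, with error probability at most $1/3$, requires $\Omega(k)$ bits even with shared randomness.

*Step 1: The system.* Let $n\ge3$ be the largest odd integer not exceeding $\min\{N/2,M_0-1\}$, and let $\rho'=\min\{\rho,\lfloor(M_0-1)/n\rfloor\}$. A *slot* is a pair $(r,\ell)$ with $1\le r\le\rho'$ and $1\le\ell\le n-1$. For each parity of $\ell$, the number of slots is

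$$k=\rho'(n-1)/2=\Omega(\min\{M_0,N\rho\}).$$

Subsystem 1 is

$$x(t+1)=-x(t)+u(t),\qquad|u|\le1,\quad|x|\le n,\quad x(0)=0.$$

It contributes $x/(8n)$ to every row of (2).

Let $\gamma=(2M)^{-1/n}$. For each $r\le\rho'$ and each $q=0,\dots,n-1$, each group contains one oscillator

$$\zeta(t+1)=\gamma e^{2\pi\mathrm iq/n}\zeta(t),\qquad\zeta\in[-2M,2M]^2\subset\mathbb C.$$

It contributes $\operatorname{Re}\zeta$ to row $r$. Its input lies in $[-1,1]$ and has no effect. It is stabilizable because $\gamma<1$. All remaining subsystems are scalar, with $x(t+1)=u(t)$, unit bounds, zero initial state and no contribution to (2).

Take identity weights, $\epsilon=1/(32MN^2)$ and $\epsilon_g=1$. Use the maximal sets satisfying (4) as terminal sets. They are polytopes, because the LQR dynamics are Schur stable and the constraints are bounded with the origin in their interior [24]. Each oscillator's terminal set contains the disc of radius $1/(2M)$.

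*Step 2: The states.* A group encodes a set $X$ of slots as follows. Put

$$y_{r,\ell}=\frac12\Big(1+\frac{\ell-1/2}{8n}\Big)\le\frac9{16}\qquad\text{for }(r,\ell)\in X,$$

and $y_{r,\ell}=0$ otherwise, including at $\ell=0$. Start oscillator $(r,q)$ at

$$\zeta(0)=\frac1n\sum_{\ell=0}^{n-1}\gamma^{-\ell}y_{r,\ell}\,e^{-2\pi\mathrm iq\ell/n}.$$

By Fourier inversion, the group's oscillators contribute $(2M)^{-\lfloor t/n\rfloor}y_{r,\,t\bmod n}$ to row $r$ at time $t$.

Round each initial state to a binary grid, with error at most $1/(64n^2)$. Each row then changes by at most $1/(32n)$ at every time. We have $|\zeta(0)|\le2M$. Since $N\ge2n$, we also have $|\zeta(N)|\le1/(2M)$. Thus the oscillators satisfy their local and terminal constraints.

An index and a state take $O(\log(MN))$ bits. The oscillator's Riccati matrix is $I/(1-\gamma^2)\le2nI$, so $\bar J,G,L$ can be chosen polynomial in $MN\rho$. Hence $\omega,\chi=O(\log(MN\rho))$.

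The states in the theorem are those for which the two groups' sets have exactly one common slot, say $(r,\ell)$.

*Step 3: Feasibility.* Let subsystem 1 apply $u(t)=(-1)^{\ell-t}$ for $t<\ell$, so that $x(\ell)=-\ell$. Afterwards it applies $u=\operatorname{sign}x$, reaches zero at time $2\ell\le N$, and stays there.

At the common slot, the left side of (2) is at most

$$1-\frac1{16n}+\frac1{32n}=1-\frac1{32n}.$$

In every other row or at every other time, it is at most $9/16+1/8+1/32$. All entries of $b$ are at least $1-1/(32N)$. Therefore $\mathcal P(x)$ is feasible.

*Step 4: A viable input reveals a parity.* Constraint (2) at the common slot forces $x(\ell)\le-\ell+3/4$. The input bounds give

$$x(\ell)\ge(-1)^{\ell-1}u(0)-(\ell-1).$$

Every viable input therefore satisfies $(-1)^\ell u(0)\ge1/4$. Its sign reveals the parity of $\ell$.

*Step 5: Reduction.* Suppose that a protocol as in the theorem has expected cost at most $\bar c$ at all these states. Let $(X,Y)$ be a disjointness instance on $k$ elements. Fix a public pair $(X',Y')$ of sets of the same size with exactly one common element.

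Using shared randomness, the parties apply independent uniform permutations to the two pairs. A shared fair coin assigns one pair to the odd slots and the other to the even slots. The parties encode their sets as in Step 2 and run the protocol, stopping it if it would exceed $20\bar c$ bits. They record whether it reports the parity assigned to $(X',Y')$.

If $X\cap Y=\emptyset$, there is exactly one common slot. By Step 4 and Markov's inequality, that parity is reported with probability at least $2/3-1/20$.

If $|X\cap Y|=1$, the two permuted pairs are independent and identically distributed. The protocol's input is then independent of the coin, so that parity is reported with probability at most $1/2$.

A constant number of repetitions distinguishes the two cases, using $O(\bar c+1)$ bits. Razborov's theorem gives $\bar c=\Omega(k)$ for all sufficiently large $k$. ∎
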